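# Three Nuisances Suffice Locally: Curvature and Multiple Robustness with a Continuous Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an estimating function is doubly or multiply robust depends on how the nuisance is parameterized. Ying (2024) asked how to find a robust parameterization for a given estimand, and suggested looking for convex contour sets with a large number of nuisances.

We solve the local form of this problem for scalar estimands defined by a covariate average of a smooth function of finitely many conditional means. We assume that the model is nonparametric, the covariate law has no atoms, the averaged quantity is not almost surely constant, and the curvature of the estimand is not zero. A variation independent, multiply robust parameterization then exists near a given law if and only if the curvature at that law is indefinite. In that case three nuisances suffice: the efficient estimating function is exactly unbiased when any two are correct, and its bias is bounded by pairwise products of $L^2$ errors. The result covers average log odds ratios, the second moment of the conditional treatment effect, assumption-lean regression coefficients with any smooth link, and conditional mutual information.

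The number three is optimal. At a law whose conditional mean takes finitely many values, a generic smooth estimand has no doubly robust parameterization, and no variation independent parameterization of any size has convex contour sets. The nuisances we construct link different covariate values and involve the covariate law.

## 1. Introduction

Double robustness (DR) gives an analyst two chances to obtain an unbiased estimating equation. Multiple robustness extends the idea to $K$ nuisances and, in the form studied here, asks for unbiasedness when all but one are correct. It arises in mediation analysis (Tchetgen Tchetgen and Shpitser, 2012) and in factorized likelihood models (Molina et al., 2017). It typically comes with a bias made of products of different nuisance errors, so that fast estimation of some nuisances compensates for slow estimation of another (Chernozhukov et al., 2018).

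Existing theory mostly starts from a given list of nuisances. Robins and Rotnitzky (2001) and Chernozhukov et al. (2022) give conditions for DR with respect to such a list. Robins et al. (2008) and Rotnitzky, Smucler and Robins (2021) describe estimands with a bilinear influence curve. Escanciano and Gazzei (2026) obtain DR for functionals of conditional distributions under an exact linearity identity. For targets that are nonlinear in a conditional mean, Jin and Syrgkanis (2025), building on Balakrishnan, Kennedy and Wasserman (2023), prove lower bounds that contain the squared error of the usual regression nuisance.

A negative result for one list does not settle the matter for the estimand. The conditional odds ratio, for example, becomes doubly robust after a change of nuisances (Chen, 2007; Tchetgen Tchetgen, Robins and Rotnitzky, 2010). Ying (2024) explained such successes by the convexity of contour sets. He left open how to find a good parameterization, and suggested that convexity should become easier to arrange as $K$ grows. We therefore ask:

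1. Which estimands are multiply robust in some variation independent parameterization?
2. How many nuisances are needed, and can the contour sets be made convex?

We answer both questions locally for smooth covariate averages with an atomless covariate. Apart from two degenerate cases, the only obstruction is the sign of the curvature. If the curvature is semidefinite, no $K$ works. If it is indefinite, $K=3$ works, whatever the higher derivatives are. Two nuisances do not suffice in general, and convex contour sets are in general unavailable for every $K$. We know of no earlier general existence theorem of this kind.

Our construction leaves the efficient estimating function unchanged and alters only the coordinates. This distinguishes it from Loutchko and Sakata (2026), who seek exact orthogonality away from the truth by changing the score or the criterion. We borrow two ideas. Splitting an error into elementary terms and removing each by a small deformation follows Nash (1954). Passing the remaining error down an infinite sequence of copies is the device known in algebra and topology as the Eilenberg–Mazur swindle.

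Section 2 sets up the problem. Sections 3 and 4 answer the two questions, and Section 5 explains the geometry of the construction. Section 6 discusses its scope. Proofs are in the Appendix.

## 2. Background and Problem Setup

We observe $X=(L,S)$, where $L$ is a covariate and $S\in\mathbb R^d$ is integrable. Fix a reference law $P_0$ with covariate law $\nu$. For a law $P$, write
$$w=dP_L/d\nu,\qquad \mu(L)=\mathbb E_P(S\mid L).$$
The model $\mathcal M$ consists of the laws for which $(w,\mu)$ lies in a small $L^\infty(\nu)$ neighborhood of $(1,\mu_0)$. We suppose that every such pair with $\int w\,d\nu=1$ occurs, and we identify laws that share the same pair.

The main case is a categorical response with cell probabilities bounded away from zero, with $S$ the indicators of all cells but one. There $(w,\mu)$ is the entire law.

The estimand $\theta(P)$ is the root near $\theta_0$ of
$$\mathbb E_P F\{\mu(L),t\}=0 .$$
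The choice $F(\mu,t)=G(\mu)-t$ gives $\theta=\mathbb E\,G\{\mu(L)\}$. We use three assumptions.

- **(A1)** $L$ takes values in a standard Borel space and $\nu$ has no atoms.
- **(A2)** $F$ is $C^\infty$ on $O\times T$, with $O\subset\mathbb R^d$ and $T\ni\theta_0$ open. The essential range of $\mu_0$ is a compact subset of $O$. Moreover $\mathbb E_0F(\mu_0,\theta_0)=0$ and $\mathbb E_0\partial_tF(\mu_0,\theta_0)\ne0$.
- **(A3)** $F\{\mu_0(L),\theta_0\}$ is not almost surely zero.

One continuous component of $L$ is enough for (A1). Under (A2), the implicit function theorem makes $\theta$ a smooth function of $(w,\mu)$.

Write $\nabla$ for differentiation in $\mu$. The nonparametric influence curve of $\theta$ is a nonzero multiple of
$$\psi(X;t,\mu)=F\{\mu(L),t\}+\nabla F\{\mu(L),t\}^\top\{S-\mu(L)\}$$
at $t=\theta(P)$. For a working conditional mean $\mu'$, its bias is
$$\mathbb E_P\,\psi\{X;\theta(P),\mu'\}=-\int w\,D_{\theta(P)}(\mu,\mu')\,d\nu,\tag{1}$$
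where
$$D_t(\mu,\mu')=F(\mu,t)-F(\mu',t)-\nabla F(\mu',t)^\top(\mu-\mu').$$

**Definition 1 (Variation independent parameterization).** Let $U\subset\mathcal M$ be an open neighborhood of $P_0$. Let $\gamma_j:U\to\Gamma_j$, $j=1,\dots,K$, be $C^1$ maps into open subsets of Banach spaces. We call $\gamma=(\gamma_1,\dots,\gamma_K)$ a *variation independent parameterization at $P_0$* if, for an open interval $\Theta$, the map
$$(\theta,\gamma):U\to\Theta\times\Gamma_1\times\dots\times\Gamma_K$$
has a $C^1$ right inverse $\sigma$ whose image contains $P_0$.

Every combination of values of the estimand and the nuisances is thus attained. This rules out robustness obtained by listing the same nuisance several times.

**Definition 2 ($K$-fold robustness).** Such a parameterization is *$K$-fold robust* if there is an estimating function $\phi(X;t,\gamma)$ such that, for every $P\in U$:

1. $\phi\{X;\theta(P),\gamma(P)\}$ is a nonzero multiple of $\psi\{X;\theta(P),\mu\}$;
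2. $\mathbb E_P\,\phi\{X;\theta(P),\gamma'\}=0$ whenever $\gamma'\in\prod_j\Gamma_j$ differs from $\gamma(P)$ in at most one component.

The cases $K=2$ and $K=3$ are double and triple robustness. The first requirement is natural, because smooth robust estimating functions are orthogonal to the nuisance tangent space (Ying, 2024, Proposition 1). We call the components $\gamma_j$ *blocks*. The $j$th *contour set* through $P_0$ is
$$\mathcal C_j=\{P\in U:\ \theta(P)=\theta_0,\ \gamma_i(P)=\gamma_i(P_0)\text{ for all }i\neq j\}.$$

### 2.1 Examples

In the first two examples $A$ and $Y$ are binary, $\pi=P(A=1\mid L)$ and $m_a=\mathbb E(Y\mid A=a,L)$. We take $S=(A,AY,(1-A)Y)$, so that $\mu=(\pi,\pi m_1,(1-\pi)m_0)$.

**Example 1 (Nonlinear causal contrasts).** Let $\theta=\mathbb E\,H(m_0,m_1)$ for a smooth $H$. Special cases are the average log odds ratio, the average log risk ratio and $\mathbb E(m_1-m_0)^2$.

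**Example 2 (Assumption-lean regression).** For a smooth link $g$, the main effect estimand of Vansteelandt and Dukes (2022) corresponds to
$$F=\pi(1-\pi)\{g(m_1)-g(m_0)-t\}.$$

**Example 3 (Conditional mutual information).** For categorical $A$ and $Y$, let $G(\mu)$ be the mutual information of their conditional table. Then $\theta=I(A;Y\mid L)$.

**Example 4 (Second moment of a regression).** Let $d=1$ and $\theta=\mathbb E\{\mu(L)^2\}$.

### 2.2 Curvature

**Definition 3 (Curvature).** The *curvature* of $\theta$ at $P_0$ is the quadratic form
$$Q(h)=\int h^\top\nabla^2F(\mu_0,\theta_0)\,h\,d\nu,\qquad h\in L^\infty(\nu;\mathbb R^d).$$
It is *indefinite* if it takes both signs.

Equivalently, $Q$ is indefinite when the Hessian has a positive eigenvalue with positive probability and a negative eigenvalue with positive probability. The two signs may occur at different covariate values.

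### 2.3 Problem formulation

The curvature is the leading term of the bias (1), up to a constant factor. Robustness requires the entire bias to vanish along each contour set. Our questions are whether the higher-order terms create further obstructions, and how large $K$ must be to overcome them.

## 3. Answering Question One: Indefinite Curvature Is Key

Our main result says that the higher-order terms create no obstruction.

**Theorem 1.** *Assume (A1)–(A3), and suppose that $Q$ is indefinite. Then there is a triply robust, variation independent parameterization at $P_0$ with the following properties.*

*(i) Each $\Gamma_j$ is a ball in a closed subspace of $L^\infty(\nu;\mathbb R^{2d+1})$. The conditional mean is a function $\mu(\gamma)$ of the nuisances, and $\phi(X;t,\gamma)=\psi\{X;t,\mu(\gamma)\}$.*

*(ii) If at most one block of $\gamma'$ is wrong, then $\theta(P)$ is the only root in $\Theta$ of $t\mapsto\mathbb E_P\phi(X;t,\gamma')$.*

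*(iii) There is a constant $C$ such that, for all $P\in U$ and all $\gamma'\in\Gamma_1\times\Gamma_2\times\Gamma_3$,*
$$\big|\mathbb E_P\,\phi\{X;\theta(P),\gamma'\}\big|\le C\sum_{i<j}\|\gamma_i'-\gamma_i(P)\|_{L^2(\nu)}\,\|\gamma_j'-\gamma_j(P)\|_{L^2(\nu)} .$$

Part (iii) gives rate robustness. Suppose that $\theta=\mathbb E\,G(\mu)$, that $S$ is bounded, and that $\hat\gamma\in\prod_j\Gamma_j$ comes from an independent sample. The one-step estimator is the sample mean of $G(\hat\mu)+\nabla G(\hat\mu)^\top(S-\hat\mu)$, with $\hat\mu=\mu(\hat\gamma)$. Given $\hat\gamma$, its standard deviation is $O(n^{-1/2})$ and its bias obeys (iii), which contains no squared error of any single nuisance.

The sign condition cannot be dropped.

**Theorem 2.** *Assume (A1) and (A2). If $Q$ is semidefinite and not zero, then there is no $K$-fold robust, variation independent parameterization at $P_0$ for any finite $K$.*

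**Corollary 1.** *Assume (A1)–(A3) and $Q\neq0$. For variation independent parameterizations at $P_0$, the following are equivalent:*

1. *a $K$-fold robust one exists for some $K$;*
2. *a triply robust one exists;*
3. *$Q$ is indefinite.*

The criterion is easy to check.

**Corollary 2.** *Assume (A1)–(A3), with cell probabilities bounded away from zero in Examples 1–3. A triply robust, variation independent parameterization at $P_0$ exists in Examples 2 and 3. It exists in Example 1 if $\nabla H(m_0,m_1)\ne0$ with positive probability. In Example 4, no $K$ works.*

In these examples, (A3) says that the conditional quantity being averaged is not constant in $L$.

## 4. Answering Question Two: Three Nuisances Are Needed

By Corollary 1, allowing more than three nuisances does not enlarge the class of robust estimands covered there. The next theorem shows that the step from two to three does enlarge it. Convexity of a set of laws refers to mixtures.

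**Theorem 3.** *Assume (A1), and suppose that $\mu_0$ takes finitely many values, all in an open set $O$. There is a residual set $\mathcal G\subset C^\infty(O)$ such that, for every $G\in\mathcal G$, the estimand $\theta=\mathbb E\,G(\mu)$ has the following properties.*

*(i) No variation independent parameterization at $P_0$, with any finite $K$, has all of $\mathcal C_1,\dots,\mathcal C_K$ convex.*

*(ii) No variation independent parameterization at $P_0$ is doubly robust.*

If $\mu_0$ takes at least two values, the functions $G$ that satisfy the hypotheses of Theorem 1 form a nonempty open set. On a residual subset of it, the least number of nuisances is therefore exactly three. For these estimands the convex construction proposed by Ying (2024) fails for every $K$, although a robust parameterization exists.

A bound that is independent of $d$ also requires going beyond pointwise transformations of $\mu$. Suppose that $\gamma_j(l)=c_j\{\mu(l)\}$, where $(c_1,\dots,c_K)$ is a local diffeomorphism of $\mathbb R^d$. Perturb one working block on an arbitrary set of covariate values. If (1) vanishes, the Hessian must vanish on the tangent space of that block almost everywhere. For $G(\mu)=\mu_1\cdots\mu_d$ with $d\ge2$ and positive means, the Hessian has signature $(1,d-1)$. Each block then has dimension at most one, so $K\ge d$.

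## 5. Geometric Understanding of the Construction

Pair a covariate value that has positive curvature with one that has negative curvature. In suitable coordinates $(a,b)$, the pair contributes to (1) a leading term proportional to
$$\Omega\,\Delta a\,\Delta b .$$
Here $\Omega$ is the true covariate weight and $\Delta$ means working value minus true value. The term vanishes when either $a$ or $b$ is correct. A third block lets us control its value in the remaining case.

Indices of blocks are read modulo 3.

**Proposition 1.** *Let $\alpha$ be a coordinate in block $j+1$, and let $\beta,\omega$ be coordinates in block $j+2$. Let $f$ and $g$ depend only on block $j$, and let $h$ be arbitrary. For a constant $\kappa$, put*
$$a=\alpha+\kappa f,\qquad b=\beta+\kappa g e^{-\omega},\qquad \Omega=e^{\omega}(1+\kappa h).\tag{2}$$
*If only block $i$ is wrong, then*
$$\Omega\,\Delta a\,\Delta b=\begin{cases}\kappa^2(1+\kappa h)\,\Delta f\,\Delta g,& i=j,\\ 0,& i\ne j,\end{cases}$$
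*where $\Omega$ and $h$ are evaluated at the truth.*

Indeed, $\Delta b=0$ when $i=j+1$, and $\Delta a=0$ when $i=j+2$. When $i=j$, the factors $e^{\omega}$ and $e^{-\omega}$ cancel.

Two such pairs, built from $(f,g,-h)$ and $(f,-g,h)$, together contribute $-2\kappa^3h\,\Delta f\,\Delta g$ when block $j$ is wrong, and nothing when another block is wrong. Lemma 1 below writes any smooth second-order bias as a convergent sum of terms $h\,\Delta f\,\Delta g$. So the bias at one covariate value can be cancelled by countably many pairs placed elsewhere. Variation independence survives because every new pair brings its own free coordinates $\alpha,\beta,\omega$.

The new pairs have higher-order bias of their own. At scale $\varepsilon$, however, a pair cancels a term of order $\varepsilon^2$ and leaves a remainder of order $\varepsilon^3$. Cancelling that remainder needs only $O(\varepsilon)$ times as much covariate mass. The masses of successive generations form a geometric series, and an atomless covariate has room for all of them.

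## 6. Discussion and Future Directions

For smooth covariate averages satisfying (A1)–(A3) with nonzero curvature, the local existence of a multiply robust parameterization is decided by signs of eigenvalues. Convexity is sufficient for robustness, but with three nuisances it is far from necessary.

The scope of the result should be kept in mind. The neighborhood $U$ is fixed and the unbiasedness on it is exact, but $U$ may be small and the parameterization depends on $P_0$. The nuisances link different covariate values and involve the covariate law. We do not claim that they are interpretable or easier to estimate than the usual ones. Nor do they conflict with the lower bounds of Jin and Syrgkanis (2025), which measure error in other coordinates. The practical lesson is that an impossibility claim for an estimand covered by Theorem 1 must restrict the nuisances allowed, and that a claim of multiple robustness is only as useful as its nuisances are easy to model.

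Three questions remain open. Theorem 3 uses nonanalytic functions, so two nuisances might suffice for particular analytic estimands. We do not know when the local parameterizations can be made global. Finally, the construction uses an unrestricted covariate law, and a different argument would be needed when that law is known.

## Appendix: Proofs

### Two lemmas

For a $C^2$ function on a cube $[-1,1]^N$, let $\|f\|_*$ be the largest of $\sup|f|$, $\sup\|Df\|$ and $\sup\|D^2f\|$. Operator norms are taken with respect to the maximum norm. The product and chain rules give, in any dimension,
$$\|fg\|_*\le4\|f\|_*\|g\|_*,\qquad \|f\circ u\|_*\le1\ \text{ if }\ \|f\|_*\le\tfrac12\text{ and }\max_k\|u_k\|_*\le1.\tag{3}$$

**Lemma 1.** *Let $I\subset\{1,\dots,N\}$ be nonempty. For $k,l\in I$, let $B_{kl}(u,u_I')$ be smooth on $[-1,1]^N\times[-2,2]^I$, with $C^{N+5}$ norm at most $B>0$. There are numbers $q_n>0$ with $\sum_nq_n\le C(N)B$, and functions $\tilde h_n(u)$, $\tilde f_n(u_I)$, $\tilde g_n(u_I)$ of $\|\cdot\|_*$ norm at most $1/2$, such that*
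$$\sum_{k,l\in I}B_{kl}(u,u_I')\,\Delta u_k\,\Delta u_l=\sum_{n}q_n\,\tilde h_n(u)\,\Delta\tilde f_n\,\Delta\tilde g_n$$
*for $u\in[-1,1]^N$ and $u_I'\in[-1,1]^I$. Here $\Delta f=f(u_I')-f(u_I)$.*

*Proof.* Multiply $B_{kl}$ by a smooth cutoff in $u_I'$ that equals one on $[-1,1]^I$ and is supported in $(-2,2)^I$. Expand the product in a real Fourier series in $u_I'$. A term with frequency $p\in\mathbb Z^I$ has the form $B_p(u)e_p(u_I')$, where $e_p$ is a sine or a cosine. Integrating by parts $N+3$ times gives
$$\|B_p\|_*\le C(N)B\,(1+|p|)^{-N-3}.$$
Now use the identity
$$e_p(u_I')\,\Delta u_k=\Delta(e_pu_k)-u_k\,\Delta e_p .$$
It turns the term $B_p(u)e_p(u_I')\Delta u_k\Delta u_l$ into
$$B_p(u)\,\Delta(e_pu_k)\,\Delta u_l-B_p(u)u_k\,\Delta e_p\,\Delta u_l .$$
Both $\|e_p\|_*$ and $\|e_pu_k\|_*$ are $O\{(1+|p|)^2\}$. After normalizing the three factors, each of these two terms has the required form, with coefficient $C(N)B(1+|p|)^{-N-1}$. These coefficients are summable over $p$. ∎

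Suppose now that $Q$ is indefinite. There are points $\bar\mu^\pm$ in the essential range of $\mu_0$, possibly equal, and vectors $e^\pm$ with
$$(e^\pm)^\top\nabla^2F(\bar\mu^\pm,\theta_0)\,e^\pm=\pm\tfrac12 .$$
Let $J^\pm$ be a linear isomorphism from $\mathbb R^{d-1}$ onto a complement of $e^\pm$. For $a,b,s\in\mathbb R$ and $\xi=(\xi^+,\xi^-,\zeta)\in\mathbb R^{d-1}\times\mathbb R^{d-1}\times\mathbb R$, put
$$\mu^\pm=\bar\mu^\pm+\varepsilon(a\pm b)e^\pm+\varepsilon^2J^\pm\xi^\pm,\qquad t=\theta_0+\varepsilon s.\tag{4}$$
Define $\mu^{\pm\prime}$ in the same way from $(a',b',\xi')$.

**Lemma 2.** *On any fixed cube of these variables, and for all small $\varepsilon$,*
$$(1+\varepsilon\zeta)D_t(\mu^+,\mu^{+\prime})+D_t(\mu^-,\mu^{-\prime})=\varepsilon^2\Delta a\,\Delta b+\varepsilon^3\mathcal E .$$
*Here $\mathcal E$ is a quadratic form in $(\Delta a,\Delta b,\Delta\xi)$. Its coefficients are smooth in all the variables, and their derivatives of each order are bounded uniformly in $\varepsilon$.*

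*Proof.* Taylor's formula gives
$$D_t(\mu,\mu')=\int_0^1(1-x)\,\Delta\mu^\top\nabla^2F\{\mu'+x(\mu-\mu'),t\}\,\Delta\mu\,dx .$$
Under (4), the Hessian in the integrand equals $\nabla^2F(\bar\mu^\pm,\theta_0)$ plus $\varepsilon$ times a function with uniformly bounded derivatives. Also
$$\Delta\mu^\pm=\varepsilon\{(\Delta a\pm\Delta b)e^\pm+\varepsilon J^\pm\Delta\xi^\pm\}.$$
The two leading terms are therefore $\pm\varepsilon^2(\Delta a\pm\Delta b)^2/4$, which add up to $\varepsilon^2\Delta a\Delta b$. Every other term has a factor $\varepsilon^3$. ∎

### Proof of Theorem 1

Fix $\kappa=1/50$ and $M=100$. We build a finite collection of infinite rooted trees. A root will represent one subset of the covariate space. Every other node will represent two subsets of equal mass, one for each sign of the curvature.

**Step 1: expanding the remainder at a non-root node.** Consider the vector
$$u=(f,g;\ \alpha;\ \beta,\omega,\xi;\ s)\in[-1,1]^{2d+5},$$
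with groups $u^{[0]}=(f,g)$, $u^{[1]}=\alpha$ and $u^{[2]}=(\beta,\omega,\xi)$. Define $a$ and $b$ from $u$ by (2).

Suppose that $u'$ differs from $u$ only in group $i$. By the fundamental theorem of calculus, $\Delta a$, $\Delta b$ and $\Delta\xi$ are linear in $\Delta u^{[i]}$ with smooth coefficients. Lemmas 1 and 2 then give
$$\mathcal E=\sum_nq_{in}\,\tilde h_{in}(u)\,\Delta\tilde f_{in}(u^{[i]})\,\Delta\tilde g_{in}(u^{[i]}),\tag{5}$$
where $\sum_{i,n}q_{in}$ is bounded uniformly in small $\varepsilon$. Fix $\varepsilon$ so small that
$$\rho:=\frac{\varepsilon M}{\kappa^3}\sum_{i,n}q_{in}\le\frac12 .$$

Each non-root node $v$ will have a mass $\lambda_v>0$ and a type $j(v)\in\{1,2,3\}$. For every $(i,n)$, give it two children, labeled $+$ and $-$. Both have type $j(v)+i$ and mass
$$\lambda_v\,\varepsilon Mq_{in}/(2\kappa^3).$$
The children of $v$ thus have total mass $\rho\lambda_v$.

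**Step 2: dividing the covariate space.** Put $F_0=F(\mu_0,\theta_0)$ and $E_0=\{F_0>0\}$. By (A2) and (A3), $\int_{E_0}F_0\,d\nu>0$.

By (A1), we can choose disjoint sets $R^+$ and $R^-$ of equal mass $\tau\in(0,1/4]$ such that:

- $2\tau\|F_0\|_\infty<\int_{E_0}F_0\,d\nu$;
- on $R^\pm$, $\mu_0$ is so close to $\bar\mu^\pm$ that any two values of $\mu_0$, one from each set, have coordinates $(a,b,\xi^+,\xi^-)$ in (4) of size at most $1/2$.

For $\bar\mu$ in the essential range of $\mu_0$, small $\delta$, and $\xi,\xi'\in[-1,1]^d$, Taylor's formula and Lemma 1 give
$$D_{\theta_0+\varepsilon s}(\bar\mu+\delta\xi,\bar\mu+\delta\xi')=\delta^2\sum_nq_n\,\tilde h_n(\xi,s)\,\Delta\tilde f_n(\xi)\,\Delta\tilde g_n(\xi).\tag{6}$$
Here $\sum_nq_n$ is bounded uniformly in $\bar\mu$ and $\delta$. Fix $\delta$ so small that, for every $\bar\mu$,
$$\frac{\delta^2M}{\kappa^3\varepsilon^2}\sum_nq_n\le\frac{(1-\rho)\tau}{1-2\tau}.\tag{7}$$
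Multiplying all $q_n$ by a factor at least one, and dividing all $\tilde h_n$ by the same factor, we make (7) an equality.

Partition the complement of $R^+\cup R^-$, up to a null set, into finitely many cells $C_v$ of positive mass $\lambda_v$. Choose each cell inside $E_0$ or disjoint from it, and such that $|\mu_0-\bar\mu_v|_\infty\le\delta/2$ on $C_v$ for some $\bar\mu_v$ in the essential range. These cells are the roots.

For every term $n$ of (6) at $\bar\mu_v$, give the root $v$ two children, labeled $+$ and $-$. Both have type 1 and mass
$$\lambda_v\,\delta^2Mq_n/(2\kappa^3\varepsilon^2).$$
Continue the trees by Step 1.

By equality in (7), the descendants of a root $v$ have total mass $\lambda_v\tau/(1-2\tau)$. The roots have total mass $1-2\tau$, so the non-root nodes have total mass $\tau$. We can therefore partition $R^\pm$ into sets $R_v^\pm$ of mass $\lambda_v$, one for each non-root node.

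Every atomless standard probability space is isomorphic, modulo null sets, to $[0,1]$ with Lebesgue measure (Kechris, 1995, Theorem 17.41). Use this to identify each $C_v$ and each $R_v^\pm$, with its normalized measure, with $[0,1]$. A function of $L$ becomes a family of functions of $x\in[0,1]$. The formulas below hold pointwise in $x$, which we suppress.

**Step 3: the coordinates.** Give each root $v$ a coordinate $\xi_v\in(-1,1)^d$ in block 1. Give each non-root node $v$ a coordinate $\alpha_v$ in block $j(v)+1$, and coordinates $(\beta_v,\omega_v,\xi_v)$ in block $j(v)+2$, all with entries in $(-1,1)$.

Let $\gamma_j$ collect the coordinates in block $j$. Placing the coordinates of $v$ on $C_v$ or on $R_v^+$, and padding with zeros, we regard $\gamma_j$ as an element of a closed subspace of $L^\infty(\nu;\mathbb R^{2d+1})$. We use the maximum norm on the entries and let $\gamma$ range over the open unit ball. Let $s\in(-1,1)$ be a further scalar.

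For a root, put $u_v=(\xi_v,s)$ and $\Omega_v=1$. Define the other nodes recursively. If $c$ is the child of $v$ with label $\pm$ attached to a term $\tilde h\,\Delta\tilde f\,\Delta\tilde g$ of (5) or (6), put
$$f_c=\tilde f(u_v),\qquad g_c=\pm\tilde g(u_v),\qquad h_c=\mp M^{-1}\Omega_v\,\tilde h(u_v).\tag{8}$$
Then put $u_c=(f_c,g_c;\alpha_c;\beta_c,\omega_c,\xi_c;s)$, and define $a_c,b_c,\Omega_c$ by (2). Each of these quantities depends on finitely many coordinates.

Two facts follow by induction on the generation.

*(a) The group $u_v^{[i]}$ depends only on block $j(v)+i$.* This holds by definition for $i=1,2$. For $i=0$, the functions $\tilde f,\tilde g$ in (8) use only the group of the parent that belongs to the block given by the child's type.

*(b) Every entry of $u_v$, and also $h_v$, has $\|\cdot\|_*$ norm at most 1 as a function of $(\gamma,s)$.* For $f_c$ and $g_c$ this is the second part of (3). For $h_c$, both parts of (3) give $\|h_c\|_*\le16\cdot e\cdot2/M<1$.

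Finally, give each tree a positive function $z(x)$ that belongs to no block. Define $(w,\mu)$ as follows.

- On a root cell $C_v$, put $w=z$ and $\mu=\bar\mu_v+\delta\xi_v$.
- On $R_v^-$, put $w=z\Omega_v$. On $R_v^+$, put $w=z\Omega_v(1+\varepsilon\zeta_v)$.
- On $R_v^\pm$, let $\mu=\mu^\pm$ be given by (4) at $(a_v,b_v,\xi_v)$.

By (a), $\mu=\mu(\gamma)$ depends on neither $z$ nor $s$.

**Step 4: the coordinates form a chart.** Let $y$ collect $\xi_v$ at the roots and $(a_v,b_v,\log\Omega_v,\xi_v)$ at the other nodes. The formulas just given are explicitly invertible, so $(z,y)\mapsto(w,\mu)$ is a local $C^1$ diffeomorphism of $L^\infty$ spaces. By Step 2, $(1,\mu_0)$ corresponds to $z=1$ and a point $y^0$ with $\|y^0\|_\infty\le1/2$.

We have $y=\gamma+\mathcal N(\gamma,s)$, where the nonzero entries of $\mathcal N$ are
$$\kappa f_v,\qquad \kappa g_ve^{-\omega_v},\qquad\log(1+\kappa h_v).$$
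By (b) and (3), each has $\|\cdot\|_*$ norm at most $4e\kappa<1/4$. The uniform bound on second derivatives makes $\mathcal N$ Fréchet $C^1$ in the supremum norm. Its size and its Lipschitz constant are at most $1/4$.

The contraction principle on the closed ball of radius $3/4$ gives $\gamma^0$ with $\gamma^0+\mathcal N(\gamma^0,0)=y^0$. By the inverse function theorem,
$$(z,\gamma,s)\mapsto(w,\mu,s)$$
is a $C^1$ diffeomorphism between neighborhoods of $(1,\gamma^0,0)$ and $(1,\mu_0,0)$. For $P$ near $P_0$, define $\gamma(P)$ by inverting this map at $s=\{\theta(P)-\theta_0\}/\varepsilon$. The map $P\mapsto\gamma(P)$ is $C^1$.

**Step 5: variation independence.** Given $(t,\gamma)$ near $(\theta_0,\gamma^0)$, put $s=(t-\theta_0)/\varepsilon$. Take $z$ equal to a constant $z_1$ on the trees rooted in $E_0$, and to a constant $z_2$ on the others. The two conditions
$$\int w\,d\nu=1,\qquad\int wF(\mu,t)\,d\nu=0$$
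are linear in $(z_1,z_2)$.

Let $E$ be the union of all the sets that belong to trees rooted in $E_0$. At $(\theta_0,\gamma^0)$ the linear system has the solution $(1,1)$ and determinant $-\int_EF_0\,d\nu$. The sets $E$ and $E_0$ differ only inside $R^+\cup R^-$, so this determinant is nonzero by the choice of $\tau$.

Solving the system gives a $C^1$ map $\sigma(t,\gamma)\in\mathcal M$ with $\sigma(\theta_0,\gamma^0)=P_0$. By local uniqueness of the root that defines $\theta$, the law $\sigma(t,\gamma)$ has estimand $t$, and hence nuisance $\gamma$.

Take a small open neighborhood $U_0$ of $P_0$. Choose an interval $\Theta$ and balls $\Gamma_j$ around $(\theta_0,\gamma^0)$ so small that $\sigma$ maps their product into $U_0$. Let $U$ be the part of $U_0$ that $(\theta,\gamma)$ maps into this product. Definition 1 then holds. Setting $\phi(X;t,\gamma)=\psi\{X;t,\mu(\gamma)\}$ gives part (i) and the first requirement of Definition 2.

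**Step 6: exact unbiasedness.** Let $P\in U$ have coordinates $(z,\gamma,s)$, so that $\theta(P)=\theta_0+\varepsilon s$. Let $\gamma'$ differ from $\gamma$ only in block $j$.

For a root $v$, let $\mathcal R_v$ be the left side of (6). For any other node, put $\mathcal R_v=\varepsilon^3\Omega_v\mathcal E_v$, with $\mathcal E_v$ from Lemma 2. The contribution of one tree to $\int wD_{\theta(P)}(\mu,\mu')\,d\nu$ is
$$\int_0^1z\Big\{\sum_{v}\lambda_v\mathcal R_v+\varepsilon^2\sum_{c\text{ non-root}}\lambda_c\,\Omega_c\,\Delta a_c\,\Delta b_c\Big\}dx.\tag{9}$$
The masses are summable and the other factors are uniformly bounded, so we may rearrange the sums.

By (a), only the group of $u_v$ that belongs to block $j$ can change. So (5) or (6) applies at $v$. With the masses chosen in Steps 1 and 2, it reads
$$\lambda_v\mathcal R_v=\sum\frac{2\kappa^3\varepsilon^2}{M}\,\lambda_c\,\Omega_v\,\tilde h(u_v)\,\Delta\tilde f\,\Delta\tilde g.\tag{10}$$
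The sum is over the $\pm$ pairs of children of $v$ that have type $j$, and $\lambda_c$ is the mass of either member. For a root and $j\ne1$, both sides are zero.

Now apply Proposition 1 to the children of $v$. Those whose type is not $j$ contribute nothing to the second sum in (9). By (8), a pair of type $j$ contributes
$$\varepsilon^2\kappa^2\lambda_c\Big\{\Big(1-\frac{\kappa\Omega_v\tilde h}{M}\Big)-\Big(1+\frac{\kappa\Omega_v\tilde h}{M}\Big)\Big\}\Delta\tilde f\,\Delta\tilde g ,$$
which is the negative of its term in (10). Every non-root node has exactly one parent, so (9) is zero. By (1), the parameterization is triply robust.

For small $U_0$, $\Theta$ and $\Gamma_j$, the derivative in $t$ of $\mathbb E_P\phi(X;t,\gamma')$ is uniformly close to $\mathbb E_0\partial_tF(\mu_0,\theta_0)\neq0$. This proves (ii).

**Step 7: the product bound.** Let $\gamma'$ be arbitrary. For $J\subset\{1,2,3\}$, let $\mathcal B_J$ be the bias when the blocks in $J$ are taken from $\gamma'$ and the others from $\gamma$. Step 6 gives $\mathcal B_\emptyset=\mathcal B_1=\mathcal B_2=\mathcal B_3=0$. Hence
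$$\mathcal B_{123}=(\mathcal B_{123}-\mathcal B_{12}-\mathcal B_3+\mathcal B_\emptyset)+(\mathcal B_{12}-\mathcal B_1-\mathcal B_2+\mathcal B_\emptyset).$$

Let $d_{vj}$ be the maximum norm of the change in the group of $u_v$ that belongs to block $j$, and set $d_{vj}=0$ if there is no such group. For fixed $P$, the integrand that node $v$ contributes to (1) is $\lambda_v$ times a function of the working vector $u_v'$. The second derivatives of this function are bounded uniformly in $v$ and $P$. By (a), both parentheses above are, node by node, mixed second differences in disjoint groups of $u_v'$. Therefore
$$|\mathcal B_{123}|\le C\sum_{i<j}\sum_v\lambda_v\int_0^1d_{vi}d_{vj}\,dx\le C\sum_{i<j}(V_iV_j)^{1/2},$$
where $V_j=\sum_v\lambda_v\int_0^1d_{vj}^2\,dx<\infty$.

If $v$ is a non-root node of type $j$, then $d_{vj}$ is at most half of the same quantity at its parent, because $\tilde f$ and $\tilde g$ are $1/2$-Lipschitz. At every other node, $d_{vj}$ is the change in the node's own coordinates in block $j$. The children of any node have total mass at most that of the node. It follows that
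$$V_j\le\|\gamma_j'-\gamma_j\|_{L^2(\nu)}^2+V_j/4 .$$
This proves (iii). ∎

### Proof of Theorem 2

We first record a fact about any variation independent parameterization. The derivative of $(\theta,\gamma)$ at $P_0$ has a bounded right inverse. By the implicit function theorem, $\mathcal C_j$ is a $C^1$ submanifold near $P_0$ with tangent space
$$T_j=\ker d\theta\cap\bigcap_{i\ne j}\ker d\gamma_i .$$
Moreover,
$$T_1+\dots+T_K=\ker d\theta.\tag{11}$$
Indeed, given $r\in\ker d\theta$, surjectivity provides $r_j\in T_j$ with $d\gamma_j(r_j)=d\gamma_j(r)$. The difference $r-\sum_jr_j$ then lies in every $T_j$.

Now suppose that the parameterization is $K$-fold robust. Take a $C^1$ curve $(w_x,\mu_x)$ in $\mathcal C_j$ that passes through $P_0$ at $x=0$ with velocity $(\eta,h)$. Along the curve, the working value $\gamma(P_0)$ is wrong in at most one block. So (1) gives
$$\int w_xD_{\theta_0}(\mu_x,\mu_0)\,d\nu=0 .$$
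Dividing by $x^2$ and letting $x\to0$ gives $Q(h)=0$.

Regard $Q$ as a form on pairs $(\eta,h)$. Since it is semidefinite, the Cauchy–Schwarz inequality places each $T_j$ in its null space. By (11), $Q$ has rank at most one. But $Q\ne0$ and $\nu$ has no atoms, so $Q$ is nonzero on each of two functions with disjoint supports. Its rank is therefore at least two, a contradiction. ∎

### Proof of Corollaries 1 and 2

Corollary 1 combines Theorems 1 and 2. For Corollary 2 we check the sign of $Q$.

In Examples 1 and 2, let $e=(1,m_1,-m_0)$. Moving $\mu$ along the line with direction $e$ changes $\pi$ and leaves $m_0$ and $m_1$ fixed.

In Example 1, $F$ is constant on this line, so $e^\top\nabla^2F\,e=0$. The last two entries of $\nabla F$ are $\partial_{m_1}H/\pi$ and $\partial_{m_0}H/(1-\pi)$. Their derivatives along $e$ are $-\partial_{m_1}H/\pi^2$ and $\partial_{m_0}H/(1-\pi)^2$. So $\nabla^2F\,e\ne0$ wherever $\nabla H\neq0$, and the Hessian is indefinite there.

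In Example 2,
$$e^\top\nabla^2F\,e=-2\{g(m_1)-g(m_0)-\theta_0\}.$$
This has the sign opposite to that of $F(\mu_0,\theta_0)$. The latter has mean zero and is not almost surely zero, so it takes both signs.

In Example 3, (A3) implies that $A$ and $Y$ are conditionally dependent with positive probability. At such a table, write the mutual information as the entropy of $Y$ minus the average entropy of the laws of $Y$ given $A$. Shift mass between two values of $A$ whose laws of $Y$ differ, keeping those laws fixed. The second term is then affine and the first has negative second derivative. Next, fix the law of $A$ and perturb two of the laws of $Y$ given $A$ so that the marginal of $Y$ is unchanged. The first term is then constant and the mutual information has positive second derivative. Both paths are straight lines in $\mu$.

In Example 4, $Q(h)=2\int h^2d\nu$ is positive definite. ∎

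### Proof of Theorem 3

**The residual set.** Let $Z$ be the finite set of values of $\mu_0$. Write $G_k(m)[h]=D^kG(m)[h,\dots,h]/k!$, and put
$$A_k(G)=1+\sum_{i<k}\max_{m\in Z}\max_{|h|=1}|G_i(m)[h]| .$$
Let $\mathcal G_n$ be the set of $G$ for which, for some even $k\ge n$,
$$G_k(m)[h]>k^kA_k(G)\qquad\text{for all }m\in Z\text{ and }|h|=1.\tag{12}$$
This set is open in $C^\infty(O)$.

It is also dense. Let $\chi$ be a smooth, compactly supported function equal to one near zero. Given an order $p$, take an even $k>\max(n,p)$ and add to $G$ the function
$$c\sum_{m\in Z}|\mu-m|^k\chi\{(\mu-m)/\delta\}.$$
For small $\delta$, this leaves $A_k$ unchanged and adds $c|h|^k$ to each $G_k(m)[h]$. Its $C^p$ norm is $O(c\delta^{k-p})$. Choose $c$ large and then $\delta$ small.

Thus $\mathcal G=\bigcap_n\mathcal G_n$ is residual. Fix $G\in\mathcal G$.

**Claim.** *Let $P_x=(1-x)P_0+xP_1$ with $P_1\in\mathcal M$. If $\theta(P_x)$ is constant for small $x\ge0$, then $\mu_1=\mu_0$.*

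Put $\eta=w_1-1$ and $h=w_1(\mu_1-\mu_0)$. Then $w_x=1+x\eta$ and $\mu_x=\mu_0+xh/w_x$. The $k$th Taylor coefficient of $\theta(P_x)=\int w_xG(\mu_x)\,d\nu$ at zero is
$$\sum_{i=0}^k\binom{1-i}{k-i}\int G_i(\mu_0)[h]\,\eta^{k-i}\,d\nu .$$
Let $B=\max(1,\|h\|_\infty,\|\eta\|_\infty)$. The terms with $i<k$ have total size at most $(2B)^kA_k(G)$. When (12) holds, Jensen's inequality shows that the term with $i=k$ is at least $k^kA_k(G)\|h\|_{L^2(\nu)}^k$. If $h\ne0$, the coefficient is therefore positive for infinitely many $k$. This proves the claim.

**Part (i).** If every $\mathcal C_j$ is convex, the claim gives $\mu=\mu_0$ on each of them. By (11), every vector in $\ker d\theta$ then has zero $\mu$ component. This is impossible, because $\ker d\theta$ has codimension at most one.

**Part (ii).** Suppose that a doubly robust parameterization exists. We show that $\theta(P_x)=\theta_0$ for small $x$ whenever $P_1\in\mathcal C_1$. The argument adapts the familiar one for convexity of the level sets of an elicitable parameter (Osband, 1985).

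Write $\theta_x=\theta(P_x)$ and $\gamma'=(\gamma_1(P_x),\gamma_2(P_0))$. The second block of $\gamma'$ is correct under both $P_0$ and $P_1$. By linearity of expectation in the law,
$$\mathbb E_{P_x}\phi(X;\theta_0,\gamma')=0 .$$
The first block is correct under $P_x$, so also
$$\mathbb E_{P_x}\phi(X;\theta_x,\gamma')=0 .$$

Let $\mu^t$ be the conditional mean of the law $\sigma(t,\gamma')$. By Definition 2, $\phi(X;t,\gamma')$ is a nonzero multiple of $\psi(X;t,\mu^t)$. Thus both $\theta_0$ and $\theta_x$ are zeros of
$$r(t)=\mathbb E_{P_x}\psi(X;t,\mu^t)=\theta_x-t-\int w_xD(\mu_x,\mu^t)\,d\nu .$$
Here $D$ does not depend on $t$. Its derivative in the second argument is $-\nabla^2G(\mu')(\mu-\mu')$, and $\sigma$ is $C^1$. Therefore
$$r'(t)=-1+O(\|\mu_x-\mu^t\|_\infty).$$
For small $x$, this is negative on the interval between $\theta_0$ and $\theta_x$. Hence $\theta_x=\theta_0$.

The same argument applies to $\mathcal C_2$. The claim now gives $\mu=\mu_0$ on both contour sets, which contradicts (11) as in part (i). ∎
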